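# Cross-Validated SNP Scores in the Efficient Method of Moments: Spanning, Inconsistency, and a Repair

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The efficient method of moments (EMM) takes its moment conditions from a fitted SNP density. We study it for univariate iid data when the truncation point is data driven and grows with the sample size, the SNP lower-bound constant being fixed and positive.

First, if SNP densities of growing degree converge in $L_1$ to a density $f_0$, their scores asymptotically span all mean-zero functions in $L_2(f_0)$. The only condition is that $f_0$ not coincide with the lower bound on a set of positive measure.

Second, standard EMM can nevertheless be inconsistent. This happens in a class of symmetric scale models whenever the truncation point and the simulation size grow polynomially, the former sublinearly and the latter at least linearly. If location and scale scores are used, we also require that the parameter set contain sufficiently small scales. In the Laplace model, hold-out-sample cross-validation selects such a truncation point.

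Third, one Gauss–Newton step from a root-$n$ consistent start attains the Cramér–Rao bound if at least $n^2$ simulations enter the weighting matrix. With hold-out samples, this holds for regular models whose true density is bounded, has finite variance, and satisfies the lower-bound conditions. Without them, it holds under further smoothness, moment, and growth conditions that cover the Laplace counterexample.

Keywords: Efficient method of moments, SNP, cross-validation, spectral factorization, weighting matrix.

JEL Classification: C13, C14, C15.

## 1 Introduction and Summary

The EMM estimator of Gallant and Tauchen (1996) fits an auxiliary density to the data. It then chooses the structural parameter so that the auxiliary score has mean near zero in simulations. The usual auxiliary density is the SNP estimator of Gallant and Nychka (1987), which has a truncation point $K$. Coppejans and Gallant (2002) proposed choosing $K$ from a cross-validated estimate of integrated squared error (ISE).

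Their proposal rests on two premises. The first is that a good density fit yields scores that span the structural score. The second is that EMM, run with those scores, is efficient. Their theorems concern the density fit, and their evidence for the link to efficiency is numerical. We examine both premises.

The theoretical basis for them is Gallant and Long (1997), who show under smoothness and tail conditions that the fixed-$K$ asymptotic variance of EMM tends to the Cramér–Rao bound as $K\to\infty$. Nickl and Pötscher (2010) and Gach and Pötscher (2011) point out that this is uninformative when $K$ grows with $n$. They prove efficiency for different estimators, based on splines and on Sobolev balls, for smooth positive densities on a bounded interval. Kaji, Manresa, and Pouliot (2023) prove it for an adversarial estimator. We know of no earlier result on EMM with SNP scores and a data-driven, growing $K$.

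We find that the first premise is true in great generality. Theorem 1 states that whenever SNP densities of growing degree converge to $f_0$ in $L_1$, or in ISE, their scores asymptotically span every mean-zero function in $L_2(f_0)$. We only exclude an $f_0$ that equals the SNP lower bound on a set of positive measure. No derivatives, moments, or rates are required, and the fits need not maximize a likelihood. The result covers lognormal and Cauchy tails, for which polynomial moments cannot span.

The second premise is false. Theorem 2 treats symmetric unimodal scale models with a regular tail, such as a normal, exponential, or lognormal one, whose true density lies above the SNP lower bound. It assumes $n^\gamma\le K\le n^{1-\gamma}$ and a simulation size between $n$ and a power of $n$. The EMM criterion becomes exponentially large in $K$ once the simulations extend past the upper $K/n$ quantile of the absolute data. The estimator therefore shrinks the scale until the simulations fit inside that quantile or the parameter boundary is reached. When location and scale scores are among the moments, we prove this only for parameter sets large enough to allow the shrinkage. In the Laplace model, minimizing the cross-validation criterion puts $K$ in the offending range.

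The fault is in the weighting matrix, which is computed from the data alone. Theorem 3 shows that one Gauss–Newton step from a root-$n$ consistent start is efficient if the weighting matrix includes at least $n^2$ simulations. Part (a) uses the ordinary full-sample SNP fit. It requires smoothness, all moments, a restricted SNP location and scale, and $n^\gamma\le K\le n^{1/2-\gamma}$. Part (b) uses hold-out samples and allows any $K\to\infty$ with $K\le n^{1-\gamma}$. It requires a regular model, the lower-bound conditions, and a bounded density with finite variance, but no smoothness in the observation.

Estimated weights are known to bias moment estimators (Altonji and Segal, 1996; Newey and Smith, 2004), and Kaji, Manresa, and Pouliot (2023) illustrate the deterioration of simulated moments as polynomial moments are added. Here the moment functions are themselves estimated, by a nonconvex likelihood, and can be nearly singular in the tails. Our proofs do not need to locate these singularities.

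Section 2 defines the estimators and describes two test cases. Section 3 collects facts on Hermite expansions and cross-validation. Sections 4, 5, and 6 prove spanning, inconsistency, and efficiency. Section 7 concludes.

## 2 Estimators and Test Cases

Let $X_1,\dots,X_n$ be a random sample from a density $f_0$ with law $F_0$, and let $\mathbb F_n$ be its empirical measure. For a measure $\mathbb A$, write $\mathbb Av=\int v\,d\mathbb A$ and $\|v\|_{\mathbb A}^2=\mathbb A|v|^2$. Put $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The letters $c,C$ denote generic positive constants. We abbreviate "with probability approaching one" to w.p.a.1, and write $Y_n\preceq Y_n'$ if $Y_n\le n^\delta Y_n'$ w.p.a.1 for every $\delta>0$.

Fix $\epsilon\in(0,1)$ and a closed subset $\mathcal T$ of $\mathbb R\times(0,\infty)$. For $\tau=(\mu,\sigma)$, let $\phi_\tau$ be the $N(\mu,\sigma^2)$ density. The SNP class is
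$$\mathcal F_K=\Big\{(P^2+\epsilon)\phi_\tau:\ P\text{ a real polynomial},\ \deg P\le K,\ \int P^2\phi_\tau=1-\epsilon,\ \tau\in\mathcal T\Big\}.$$
Let $\hat f_K$ be a measurable maximizer of $\mathbb F_n\log f$ over $\mathcal F_K$. Coppejans and Gallant leave $\tau$ unrestricted in their computations and fix it in their theory. Both choices are allowed here.

For $f\in\mathcal F_K$, put
$$w=\frac{P}{P^2+\epsilon},\qquad \omega=\frac{P^2}{P^2+\epsilon}=1-\frac{\epsilon\phi_\tau}{f}.$$
Then $|w|\le1/(2\sqrt\epsilon)$ and $0\le\omega\le1$. The scores of the polynomial coefficients span
$$S^0=\Big\{wQ:\ \deg Q\le K,\ \int PQ\,\phi_\tau=0\Big\}.$$
Adding the location and scale scores gives a space $S^1$, whose elements have the form $V/(P^2+\epsilon)$ with $\deg V\le2K+2$. We write $S$ for either space and $\mathbf s$ for a column vector listing a basis.

At $\hat f_K$, the first-order conditions say that $\mathbb F_ns=0$ for $s\in S^0$. If $\mathbb F_n\omega>0$, the kernel of $Q\mapsto\mathbb F_n(wQ)$ is therefore exactly the hyperplane defining $S^0$. Hence
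$$wQ-\frac{\mathbb F_n(wQ)}{\mathbb F_n\omega}\,\omega\ \in S^0\qquad\text{whenever }\deg Q\le K.\tag{1}$$

The structural model is $\{p_\rho\}$, with $f_0=p_{\rho_0}$. Let $\mathbb G_\rho$ be the empirical measure of $N$ simulations from $p_\rho$. The standard EMM estimator minimizes
$$\chi_n(\rho)=m(\rho)'(\mathbb F_n\mathbf s\mathbf s')^{-1}m(\rho)=\sup_{0\ne s\in S}\frac{[(\mathbb G_\rho-\mathbb F_n)s]^2}{\mathbb F_ns^2},\qquad m(\rho)=(\mathbb G_\rho-\mathbb F_n)\mathbf s.$$
The inverse exists almost surely when $n>2K+2$. The term $\mathbb F_n\mathbf s$ vanishes unless $S=S^1$ and $\hat\tau$ is on the boundary of $\mathcal T$.

For cross-validation, split the sample into a fixed number $J\ge2$ of nearly equal groups with empirical measures $\mathbb F^{(j)}$. Let $\hat f_{j,K}$ be the fit that omits group $j$. The hold-out-sample criterion is
$$\mathrm{CVH}(K)=\frac1J\sum_{j=1}^J\Big[\int\hat f_{j,K}^2-2\,\mathbb F^{(j)}\hat f_{j,K}\Big].$$

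Our first test case is the Laplace model $p_\rho(x)=e^{-|x|/\rho}/(2\rho)$, with $\rho\in[\underline\rho,\bar\rho]$ and $\rho_0$ interior. Fix $\tau$, use $S^0$, and take $\epsilon$ small enough that $f_0\ge2\epsilon\phi_\tau$. Let $N=n^2$, and minimize CVH over $K\le n^a$ for some $a\in(0,1/2)$. The results below show that the standard estimator satisfies
$$\hat\rho\le\max(\underline\rho,\rho_0/2)+o_p(1).$$
With the same fit and the same scores, the estimator of Theorem 3(a) is efficient. The displayed bound also holds with $\tau$ unrestricted, $S=S^1$, and a search over $K\le C\sqrt n$, provided $\underline\rho<\rho_0/4$.

Our second test case is the iid stochastic volatility model $X=\rho e^{\beta V_1}V_2$, where $V_1,V_2$ are independent standard normals and $\beta>0$ is known. For fixed $\tau$ and small $\epsilon$, Theorem 2 shows that polynomial growth of $K$ drives the standard estimator to $\underline\rho$. Theorem 3(b) gives an efficient estimator.

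## 3 Hermite Expansions and Cross-Validation

Let $\phi=\phi_{(0,1)}$, and let $e_j$ be $\sqrt\phi$ times the $j$th orthonormal Hermite polynomial.

**LEMMA 1** Let $K\ge1$, $\deg P\le K$, $\int P^2\phi\le1$, and $\psi=P\sqrt\phi$. Then

(a) $\sup_x|x^r\psi^{(l)}(x)|\le C_{r,l}K^{(r+l)/2+1/4}$;

(b) $|P(z)|\le CK^{1/4}e^{\sqrt K|z|}$ for all complex $z$.

**Proof** We have $xe_j=\sqrt{j+1}\,e_{j+1}+\sqrt j\,e_{j-1}$ and $2e_j'=\sqrt j\,e_{j-1}-\sqrt{j+1}\,e_{j+1}$. Multiplication by $x$ and differentiation thus raise the degree by one and multiply the $L_2$ norm by at most $2\sqrt{K+1}$. Part (a) follows from $\sup v^2\le\|v\|_2\|v'\|_2$.

Differentiating $P$ multiplies its $L_2(\phi)$ norm by at most $\sqrt K$. By (a), $|P^{(l)}(0)|\le CK^{1/4+l/2}$. Summing the Taylor series gives (b). □

**LEMMA 2** For each density $f_0$ there is a compact subset of $\mathbb R\times(0,\infty)$ that contains the $\tau$ of every SNP density sufficiently close to $f_0$ in $L_1$. Each $\mathcal F_K$ is closed in $L_1$.

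**Proof** If $f_n\to f_0$ in $L_1$, the $f_n$ are tight and uniformly integrable. So are the functions $\epsilon\phi_{\tau_n}\le f_n$, which confines $\tau_n$ to a compact set. For fixed $K$ the coefficients also lie in a compact set. □

By Scheffé's lemma, convergence of densities to a density in ISE implies convergence in $L_1$.

**ASSUMPTION 1** The density $f_0$ is bounded and has finite variance, and $f_0\ge\epsilon\phi_{\tau_*}$ for some $\tau_*\in\mathcal T$.

Let $\theta_j$ be the coefficients of $\psi_0=(f_0-\epsilon\phi_{\tau_*})^{1/2}$ in the Hermite functions with location and scale $\tau_*$.

**ASSUMPTION 2** All moments of $f_0$ are finite, and $\sum_{j>K}\theta_j^2=O(K^{-k})$ for some $k>1$.

The Laplace test case satisfies this with $k=3/2$. In standardized units, the operator $-d^2/dx^2+x^2/4$ multiplies $e_j$ by $j+1/2$, and it maps $\psi_0$ to an $L_2$ function plus a point mass. Lemma 1(a) gives $\sum_{j\le K}e_j(x)^2\le C\sqrt K$. Hence $\sum_{j\le K}j^2\theta_j^2\le C\sqrt K$, and summing over dyadic blocks gives the claim.

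The next result adapts the likelihood ratio argument of Wong and Shen (1995) to random $K$ and free $\tau$.

**PROPOSITION 1** Let $\hat K$ be any function of the data with $1\le\hat K\le n^{1-\gamma}$, where $\gamma>0$. Under Assumption 1, if $\hat K\to\infty$ in probability, then $H(\hat f_{\hat K},f_0)\to0$ in probability. Under Assumptions 1 and 2,
$$H^2(\hat f_{\hat K},f_0)\preceq\hat K^{-k}+\hat K/n.$$

**Proof** By Lemma 1, every $f\in\mathcal F_K$ satisfies
$$f\le C\sqrt K/\sigma,\qquad f(x)\le\sigma^{-1}\exp\{CK-(x-\mu)^2/(4\sigma^2)\}.$$
W.p.a.1, we have $\mathbb F_n\log\hat f_K\ge\mathbb F_n\log\phi_{\tau_*}\ge-C$ for all $K$, and $\mathbb F_n(x-\mu)^2\ge c(1+\mu^2)$ for all $\mu$. It follows that $1/n\le\hat\sigma\le n$ and $|\hat\mu|\le n^2$ for all $K\le n$.

On that region, Lemma 1(a) shows that $f(x)$ is Lipschitz in $\tau$ and in the orthonormal coefficients, with constant $n^C$ uniformly in $x$. There is thus a sup-norm net of radius $n^{-3}$ with at most $n^{CK}$ elements. For each element $f^\circ$, put $u=(f^\circ+n^{-3})1_{[-n,n]}$. Markov's inequality and a union bound give, w.p.a.1 and simultaneously for all $K\le n$ and all such $u$,
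$$\tfrac12\mathbb F_n\log(u/f_0)\le\log\int\sqrt{uf_0}+CK\log n/n.$$
If $f$ is within $n^{-3}$ of $f^\circ$, then $f\le u\le f+2n^{-3}$ on $[-n,n]$, an interval that contains the data w.p.a.1. Also $\int\sqrt{uf_0}\le1-H^2(f,f_0)/2+2/n$. Consequently
$$H^2(\hat f_K,f_0)\le\mathbb F_n\log(f_0/f)+CK\log n/n\qquad\text{for all }f\in\mathcal F_K,\ K\le n.\tag{2}$$

Form $f_L\in\mathcal F_L$ by truncating and renormalizing $\psi_0$. Then $H^2(f_L,f_0)\le4\sum_{j>L}\theta_j^2$ and $\log(f_0/f_L)\le C(1+x^2)$. The inequality $a\log(a/b)-a+b\le C(1+\log_+(a/b))(\sqrt a-\sqrt b)^2$ gives, for every $M\ge1$,
$$\kappa_L:=F_0\log(f_0/f_L)\le CM^2\sum_{j>L}\theta_j^2+C\int_{|x|>M}x^2f_0.$$
So $\kappa_L\to0$, and $\kappa_L\le L^{-k+o(1)}$ under Assumption 2.

The variable $Y=n\mathbb F_n\log(f_0/f_L)$ has $\mathcal Ee^{-Y}\le1$, whence $\mathcal EY_+\le n\kappa_L+1$. For the first claim, use (2) with $f=f_L$ and $L$ fixed and large. For the second, let $L$ be the largest power of two not exceeding $\hat K$, and apply Markov's inequality to its $O(\log n)$ possible values. □

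**PROPOSITION 2** Impose Assumptions 1 and 2. Let $\hat K$ minimize CVH over $1\le K\le K_n$, where $n^a\le K_n\le C\sqrt n$ and $0<a\le1/2$. If $f_0$ belongs to no $\mathcal F_K$, then $\hat K\to\infty$ in probability. If $f_0$ has unequal finite one-sided derivatives at some point, then $\hat K\ge n^\gamma$ w.p.a.1 for some $\gamma>0$.

**Proof** Let $\mathrm{ISE}_{j,K}=\int(\hat f_{j,K}-f_0)^2$, and let $\mathrm{ISE}_K$ be its average over $j$. Up to a term free of $K$,
$$\mathrm{CVH}(K)=\mathrm{ISE}_K-\frac2J\sum_j(\mathbb F^{(j)}-F_0)(\hat f_{j,K}-f_0).$$
Given its training sample, the $j$th summand has variance at most $C\,\mathrm{ISE}_{j,K}/n$. By Chebyshev's inequality and a union bound, it is $O_p(n^{-1/4})\mathrm{ISE}_{j,K}^{1/2}$ uniformly in $K$. With $L=\lfloor n^a\rfloor$, it follows that $\mathrm{ISE}_{\hat K}\le3\,\mathrm{ISE}_L+O_p(n^{-1/2})$.

Proposition 1 and Lemmas 1 and 2 give $\sup\hat f_{j,L}\le C\sqrt L$ w.p.a.1. Therefore
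$$\mathrm{ISE}_{j,L}\le2\sup(\hat f_{j,L}+f_0)\,H^2(\hat f_{j,L},f_0)\preceq\sqrt L\,(L^{-k}+L/n).$$
Hence $\mathrm{ISE}_{1,\hat K}=O_p(n^{-c})$. Lemma 2 yields the first claim and confines the $\tau$ of $f=\hat f_{1,\hat K}$ to a compact set.

Suppose the one-sided derivatives at $x_0$ differ by $\alpha\ne0$. Take a smooth, compactly supported $\zeta$ with $\zeta(0)=1$. As $t\downarrow0$,
$$\int\zeta''\Big(\frac{x-x_0}t\Big)f_0(x)\,dx=t^2(\alpha+o(1)).$$
The same integral with $f$ in place of $f_0$ is at most $Ct^3\sup|f''|\le Ct^3\hat K^{3/2}$ in modulus. Taking $t=c\hat K^{-3/2}$ and using the Cauchy–Schwarz inequality gives $\mathrm{ISE}_{1,\hat K}\ge c\hat K^{-9/2}$. The second claim follows. □

## 4 Spanning

Where $f_0$ equals the SNP lower bound, the fitted polynomial tends to zero. We exclude this by requiring that
$$\{x:f_0(x)=\epsilon\phi_\tau(x)\}\text{ has Lebesgue measure zero for every }\tau\in\mathcal T.\tag{3}$$
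Assumptions 1 and 2 are not used in this section.

**THEOREM 1** Let the density $f_0$ satisfy (3). Suppose that $f_n\in\mathcal F_{K_n}$, $K_n\to\infty$, and $f_n\to f_0$ in $L_1$, and let $S_n^0$ be the coefficient score space of $f_n$. Then for every $u\in L_2(f_0)$ with $F_0u=0$,
$$\inf_{s\in S_n^0}\int(s-u)^2f_0\to0.$$
For bounded $u$, the weight $f_0$ in this integral may be replaced by densities $q_n\to f_0$ in $L_1$, provided that, if $f_0$ has all moments, $\limsup_n\int|x|^rq_n<\infty$ for every $r$.

The proof divides into two cases according to the growth of a spectral factor. The alternative resembles the one in the Bernstein problem of weighted polynomial approximation, where the difference quotient used below is a standard device (Koosis, 1988, Chapter VI).

**Proof** It suffices to show that every subsequence has a further subsequence along which the claim holds. By Lemma 2 we may assume that $\tau_n\to\tau$ and $f_n\to f_0$ a.e. Then $P_n^2$ converges in $L_1$ on bounded intervals, and $\omega_n\to\omega_0=1-\epsilon\phi_\tau/f_0$ a.e. By (3), $\omega_0>0$ a.e.

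The zeros of $P_n^2+\epsilon$ are nonreal and occur in conjugate pairs. Hence
$$P_n^2+\epsilon=|A_n|^2\quad\text{on }\mathbb R,$$
where $A_n$ is a complex polynomial of the same degree as $P_n$, with all zeros in the open lower half-plane. The modulus $|A_n(x+iy)|$ is nondecreasing in $y\ge0$. Thus $\log(|A_n|/\sqrt\epsilon)$ is nonnegative and harmonic in the upper half-plane. By the maximum principle, $b_n=P_n/A_n$ has modulus at most one there. Passing to a subsequence, we have one of two cases.

*Case 1: $|A_n(i)|\to\infty$.* By Harnack's inequality, $A_n^{-2}\to0$ at every point of the upper half-plane. A uniformly bounded sequence of analytic functions tends to zero there if and only if its boundary values tend to zero weak-star in $L_\infty$. This is because such functions are Poisson integrals of their boundary values, and Poisson kernels span a dense subspace of $L_1$.

So $A_n^{-2}\to0$ weak-star. Since $P_n^2$ converges in $L_1$ locally, the integral of $b_n^2=P_n^2A_n^{-2}$ over each bounded interval tends to zero. As $|b_n|\le1$, we get $b_n^2\to0$ weak-star. Therefore $b_n(a)\to0$ whenever $\operatorname{Im}a>0$.

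The function $Q_n(x)=[P_n(x)-b_n(a)A_n(x)]/(x-a)$ is a complex polynomial of degree at most $K_n$. Since $|w_nA_n|\le1$ on $\mathbb R$,
$$\sup_{x\in\mathbb R}\Big|w_n(x)Q_n(x)-\frac{\omega_n(x)}{x-a}\Big|\le\frac{|b_n(a)|}{\operatorname{Im}a}\to0.$$
Let $\mathcal V$ be the real span of the functions $\omega_0(x)\operatorname{Im}(x-a)^{-1}$. Taking imaginary parts shows that each $v\in\mathcal V$ is a bounded a.e. limit of functions $w_nQ_n$ with $Q_n$ real. For these, $\int w_nQ_nf_n\to F_0v$.

If $u\in L_2(f_0)$ is orthogonal to $\mathcal V$, the Poisson integral of $u\omega_0f_0\in L_1$ vanishes, so $u=0$. Hence $\mathcal V$ is dense in $L_2(f_0)$.

*Case 2: $|A_n(i)|$ is bounded.* A nonnegative harmonic function on the upper half-plane is, at $x+iy$, at most $(1+x^2+y^2)/y$ times its value at $i$. For $\operatorname{Im}z\ge0$ this gives
$$|P_n(z)|\le|A_n(z)|\le|A_n(\operatorname{Re}z+i(1+|z|))|\le e^{C(1+|z|)}.$$
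The same bound on $P_n$ holds in the lower half-plane by symmetry. By Montel's theorem we may assume that $P_n$ converges locally uniformly to an entire function $g$. Then $f_0=(g^2+\epsilon)\phi_\tau$, so $g\not\equiv0$ and $f_0$ has all exponential moments.

Let $\mathcal V$ consist of the functions $v=Qg/(g^2+\epsilon)$, with $Q$ a polynomial. Each is the pointwise limit of $w_nQ$, which is bounded by $C|Q|$, and $\deg Q\le K_n$ eventually. Dominated convergence gives $\int w_nQf_n\to F_0v$.

If $u$ is orthogonal to $\mathcal V$, the signed density $ugf_0/(g^2+\epsilon)$ has exponential moments and all its moments vanish. Its Fourier transform is then zero, so $u=0$. Again $\mathcal V$ is dense.

*Conclusion.* In either case, take $v\in\mathcal V$ with approximants $w_nQ_n$. Put $c_n=(1-\epsilon)^{-1}\int w_nQ_nf_n$. Since $w_nf_n=P_n\phi_{\tau_n}$, the function $s_n=w_n(Q_n-c_nP_n)$ lies in $S_n^0$. If $F_0u=0$, then
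$$\limsup_n\|s_n-u\|_{F_0}\le\Big(1+\frac1{1-\epsilon}\Big)\|v-u\|_{F_0},$$
and the right side can be made arbitrarily small.

For bounded $u$, the functions $(s_n-u)^2$ are bounded by a constant in Case 1 and by a fixed polynomial in Case 2. Hence $\int(s_n-u)^2|q_n-f_0|\to0$. □

The information in a set of moment conditions is the variance of the projection of the structural score on their centered span. Theorem 1 therefore says that, as $K\to\infty$ and ISE tends to zero, the information in the square-integrable SNP scores tends to the Fisher information. This holds for every regular model through $f_0$.

## 5 Inconsistency of the Standard Estimator

**ASSUMPTION 3** The model is $X=\rho Z$, where $Z$ has a bounded, positive, symmetric density that is nonincreasing on $[0,\infty)$. The function $U$ defined by $\Pr(|Z|>U(t))=1/t$ satisfies
$$\lim_{t\to\infty}\frac{U(t\log t)}{U(t)}=1,\qquad\limsup_{t\to\infty}\frac{U(t^a)}{U(t)}<1\quad\text{for }0<a<1.$$
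The simulations are $\rho Z_1,\dots,\rho Z_N$, with the $Z_i$ iid and independent of the data.

The first limit implies $U(t)=t^{o(1)}$. For the Laplace law $U(t)=\log t$, and for the normal law $U(t)\sim\sqrt{2\log t}$. In the volatility model, $\log|Z|$ has a log-concave density. So $\log U(e^r)$ is concave in $r$, and it is asymptotic to $\beta\sqrt{2r}$. Its slope is then $O(r^{-1/2})$, and both conditions follow.

Put $\Gamma(x)=\operatorname{arccosh}\max(x,1)$ and
$$\rho_n^*=\rho_0\,\frac{U(n/K)}{U(N)}.$$

**THEOREM 2** Impose Assumptions 1 and 3. Let $n\le N\le n^\nu$, and let $K$ be any function of the data with $n^\gamma\le K\le n^{1-\gamma}$ w.p.a.1, where $\gamma>0$ and $\nu<\infty$. Put $\kappa=1$ if $S=S^0$ and $\kappa=2$ if $S=S^1$. Then, for each finite $\bar\rho$ and uniformly in $0<\rho\le\bar\rho$,
$$\Gamma(\rho/\rho_n^*)-o_p(1)\le\frac{\log(1+\chi_n(\rho))}{2K}\le\kappa\,\Gamma(\rho/\rho_n^*)+o_p(1).\tag{4}$$

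Let $\hat\rho$ minimize $\chi_n$ over the positive points of $[\underline\rho,\bar\rho]$, where $0\le\underline\rho<\rho_0\le\bar\rho$. If $S=S^1$, assume also that $\underline\rho\le\rho_n^*$ w.p.a.1. Then
$$\hat\rho\le(1+o_p(1))\max(\underline\rho,\rho_n^*).$$
In particular, $\hat\rho\le(1-c)\rho_0$ w.p.a.1 for some $c>0$.

**Proof** All statements below hold w.p.a.1, and the $o(K)$ terms are uniform in $\rho$. Put
$$L_-=\rho_0U\Big(\frac n{K\log^2n}\Big),\qquad L_+=\rho_0U\Big(\frac{n\log^2n}K\Big).$$
By Assumption 3, both are $(1+o(1))\rho_0U(n/K)$, and the two largest $|Z_i|$ are $(1+o(1))U(N)$. Choose a deterministic $R=n^{o(1)}$ that exceeds $U(N)$, $L_+$, and all of $|X_i|$, $|Z_i|$, $\bar\rho|Z_i|$. Then $\rho_n^*\ge1/R$. Put $\delta=n^{-2\nu-5}$.

*Step 1: the weight $w$ is subexponential away from the zeros of $P$.* Proposition 1 and Lemmas 1 and 2 give $\log|P(z)|\le\Delta:=CR\sqrt K$ for $|z|\le9R$. Note that $\Delta\log n=o(K)$. Consistency also gives $\int_{-R}^RP^2\phi_\tau\ge(1-\epsilon)/2$, so $|P(x_0)|\ge c$ at some $x_0\in[-R,R]$.

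By Jensen's formula, $P$ has at most $C\Delta$ zeros in the disc of radius $4R$ about $x_0$. Divide $P$ by the Blaschke product of these zeros for that disc. The quotient has no zeros in the disc, is at most $e^\Delta$ in modulus, and has modulus at least $c$ at $x_0$. By Harnack's inequality its modulus is at least $e^{-C\Delta}$ on $[-R,R]$.

Call $x\in[-R,R]$ *good* if it is at distance at least $\delta$ from every zero of $P$. At a good point each Blaschke factor has modulus at least $\delta/(8R)$. Hence
$$|w(x)|\ge e^{-o(K)}\quad\text{and}\quad\omega(x)\ge e^{-o(K)}\qquad\text{at good points.}\tag{5}$$
Since $f_0$ is bounded, the observations are more than $2\delta$ apart. At most $K$ of them fail to be good, and so $\mathbb F_n\omega\ge e^{-o(K)}$.

*Step 2: the upper bound.* Let $s\in S$ satisfy $\mathbb F_ns^2=1$, so that $|s(X_i)|\le\sqrt n$. Write $s=wV$ if $\kappa=1$, and $s=V/(P^2+\epsilon)$ if $\kappa=2$. In both cases $|s|\le C|V|$ and $\deg V\le\kappa K+2$. By Step 1, there is $M=e^{o(K)}$ with $|V|\le M$ at all good observations.

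The set $\{|V|>M\}$ is a union of $O(K)$ intervals. After the observations that are not good are deleted, it is a union of $O(K)$ intervals containing no observation. By the usual bound on the largest uniform spacing, each has $F_0$-probability at most $2\log n/n$.

Put $t=n/(K\log^2n)$. Monotonicity of the density and $U(2t)\le2U(t)$ give $f_0\ge1/(4tL_-)$ on $[-L_-,L_-]$. Thus $\{|V|>M\}$ occupies a fraction $O(1/\log n)$ of this interval.

We use two classical inequalities for a real polynomial of degree $m$ (Borwein and Erdélyi, 1995, Section 5.1):

- Remez: if it is bounded by $M$ on an interval except on a fraction $u\le1/2$, it is bounded by $Me^{Cm\sqrt u}$ on the whole interval.
- Chebyshev: if it is bounded by $M$ on $[-L,L]$, it is bounded by $Me^{m\Gamma(|x|/L)}$ at every real $x$.

They give
$$|s(x)|\le\exp\{\kappa K\Gamma(|x|/L_-)+o(K)\},\qquad|x|\le R.$$
Now $\rho\max_i|Z_i|/L_-=(1+o(1))\rho/\rho_n^*$, and $\Gamma(x)$ is uniformly continuous as a function of $\log x$. The upper bound in (4) follows.

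*Step 3: an isolated extreme simulation.* Let $E$ consist of the observations and the real parts of the zeros of $P$, so that $|E|\le2n$. Condition on the data. For fixed $\rho\ge\rho_n^*$, the probability that two simulations lie within $2\delta$ of $E$ is at most $(CNnR\delta)^2$.

Take a union bound over a grid of mesh $\delta/R$ in $[\rho_n^*,\bar\rho]$. Since $N^2n^2R^3\delta\to0$, at most one simulation lies within $\delta$ of $E$, simultaneously for all $\rho$ in this interval. Also the $Z_i$ are more than $R\delta$ apart.

For each such $\rho$, one of the two simulations largest in modulus is therefore good and at distance at least $\delta$ from all observations and all other simulations. Call it $y$.

*Step 4: the lower bound.* Fix $\eta>0$ and let $\rho\ge(1+\eta)\rho_n^*$. Then $|y|/L_+=(1+o(1))\rho/\rho_n^*\ge1+\eta/2$.

Put $a=\gamma/(2\nu)$. Let $E'$ consist of the observations with $|X_i|>L_+$, together with the simulations other than $y$ that have $|Z_i|>U(N^{1-a})$. Chernoff's bound and a union bound over $K$ give $|E'|\le3K/\log^2n$. By Assumption 3, the remaining simulations other than $y$ have modulus at most $(1-c_1)|y|$, for a constant $c_1>0$.

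Let $m=K-|E'|$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set
$$Q(x)=T_m(x/L_+)\prod_{z\in E'}\frac{x-z}{2R}.$$
At every observation, $|Q|\le1$. At every simulation other than $y$, $|Q|\le\exp\{K\Gamma((1-c_1)|y|/L_+)\}$. At $y$,
$$|Q(y)|\ge\tfrac12e^{m\Gamma(|y|/L_+)}(\delta/2R)^{|E'|}=\exp\{K\Gamma(|y|/L_+)-o(K)\}.$$

Form $s\in S^0$ from $Q$ by (1). The coefficient of $\omega$ is at most $e^{o(K)}$ in modulus, so $\mathbb F_ns^2\le e^{o(K)}$. The difference $\Gamma(x)-\Gamma((1-c_1)x)$ is bounded away from zero for $x\ge1+\eta/2$. By (5), the term at $y$ therefore dominates the sum of all other terms of $\mathbb G_\rho s$. Hence
$$\chi_n(\rho)\ge\exp\{2K\Gamma(\rho/\rho_n^*)-o(K)\}.$$
For $\rho<(1+\eta)\rho_n^*$ we have $\Gamma(\rho/\rho_n^*)\le\Gamma(1+\eta)$, while $\log(1+\chi_n)\ge0$. Since $\eta$ is arbitrary, (4) is proved.

*Step 5: the minimizer.* Put $\rho_1=\max(\underline\rho,\rho_n^*)$. Under the stated conditions, $\kappa\Gamma(\rho_1/\rho_n^*)=\Gamma(\rho_1/\rho_n^*)$. For $\rho\ge(1+\eta)\rho_1$,
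$$\Gamma(\rho/\rho_n^*)\ge\Gamma(\rho_1/\rho_n^*)+\log(1+\eta).$$
By (4), no such $\rho$ is a minimizer. Finally, $\rho_n^*/\rho_0\le U(n^{1-\gamma})/U(n)$, which is eventually bounded away from one. □

Fixed-$K$ theory suggests that $\chi_n(\rho_0)$ should be about $K/n$. By (4), it is in fact at least $e^{cK}$. In the Laplace model $\rho_n^*=\rho_0\log(n/K)/\log N$, so a larger simulation pushes the bound further from the truth. Proposition 2 shows that the CVH minimizer satisfies the growth condition, which proves the inconsistency claims for that model in Section 2. In the volatility model $\rho_n^*\to0$.

## 6 Efficiency with Pooled Weights

The score constructed in Step 4 is moderate on the data and very large on one simulation. A weighting matrix that includes the simulations penalizes such a score. We now allow a general parameter $\rho\in\mathbb R^d$.

**ASSUMPTION 4** The point $\rho_0$ is interior to the parameter set, and
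$$\big\|\sqrt{p_\rho}-\sqrt{f_0}-\tfrac12(\rho-\rho_0)'\dot\ell\sqrt{f_0}\big\|_2=o(|\rho-\rho_0|),\tag{6}$$
with $\mathcal I=F_0\dot\ell\dot\ell'$ finite and nonsingular. If $f_0$ has all moments, then $\limsup_{\rho\to\rho_0}\int|x|^rp_\rho<\infty$ for every $r$.

Condition (6) implies $F_0\dot\ell=0$. It also implies that samples of size $O(n)$ from $\rho_0$ and from $\rho_0+O(n^{-1/2})$ are mutually contiguous (van der Vaart, 1998, Chapters 6 and 7).

Let $\tilde\rho$ be a root-$n$ consistent estimator, rounded to the grid $n^{-1/2}\mathbb Z^d$, and let $h=n^{-1/4}$. Simulate independent samples of size $N$ at $\tilde\rho$ and at $\tilde\rho+h\mathbf e_l$, $l=1,\dots,d$, where $\mathbf e_l$ is the $l$th unit vector. Call their empirical measures $\mathbb G_0,\dots,\mathbb G_d$. Let $D$ have columns $(\mathbb G_l-\mathbb G_0)\mathbf s/h$, and put
$$\check\rho=\tilde\rho-(D'W^{-1}D)^{-1}D'W^{-1}(\mathbb G_0-\mathbb F^*)\mathbf s,\qquad W=\Lambda\mathbf s\mathbf s'.\tag{7}$$
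This is a Gauss–Newton step for the EMM criterion with weighting matrix $W^{-1}$. It has two versions.

- *Full sample.* The scores come from $\hat f_K$, $\mathbb F^*=\mathbb F_n$, and $\Lambda$ is the average of $\mathbb F_n,\mathbb G_0,\dots,\mathbb G_d$.
- *Hold-out.* For each $j$, the scores come from $\hat f_{j,K}$, with $K$ chosen without using group $j$. Here $\mathbb F^*=\mathbb F^{(j)}$ and $\Lambda$ is the average of $\mathbb G_0,\dots,\mathbb G_d$. The $J$ results are averaged.

The rounded one-step construction is Le Cam's (van der Vaart, 1998, Section 5.7), and the use of split samples follows Schick (1986). The full-sample version needs one more assumption.

**ASSUMPTION 5** The remainder in (6) is $O(|\rho-\rho_0|^2)$. The set $\mathcal T$ is compact, and $f_0\ge2\epsilon\phi_\tau$ for all $\tau\in\mathcal T$. For every $R\ge1$, the functions $\dot\ell$ and $\log f_0$ are Lipschitz on $[-R,R]$ with constant at most $CR^C$.

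The Laplace test case satisfies Assumptions 4 and 5, with $\dot\ell(x)=|x|/\rho_0^2-1/\rho_0$.

**THEOREM 3** Impose Assumptions 1 and 4, and let $n^2\le N\le n^\nu$. Let $K$ be data driven and $\gamma>0$. Suppose that either

(a) the full-sample version is used, Assumptions 2 and 5 hold, and $n^\gamma\le K\le n^{1/2-\gamma}$ w.p.a.1; or

(b) the hold-out version is used, (3) holds, $K\to\infty$ in probability, and $K\le n^{1-\gamma}$ w.p.a.1.

Then, for either choice of $S$,
$$\sqrt n(\check\rho-\rho_0)=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\dot\ell(X_i)+o_p(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}).$$

The proof uses an inequality that needs no bound on the scores or on the eigenvalues of $W$. Say that a function *has $L$ pieces* if $\mathbb R$ can be partitioned into $L$ intervals on each of which it is monotone.

**LEMMA 3** Let $\mathbb A,\mathbb B$ be the empirical measures of random samples from nonrandom densities $p,q$, which may depend on $n$. Suppose both sample sizes lie between $m\ge n$ and $n^\nu$. Put $g=(q-p)/(q+p)$. Then $\mathcal E(\mathbb A+\mathbb B)g^2\le2H^2(p,q)$. Moreover, w.p.a.1, for all $L$ and all $v$ with $L$ pieces,
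$$|(\mathbb B-\mathbb A)v-(\mathbb A+\mathbb B)(gv)|\le C(L/m)^{1/2}(\log n)^{3/2}\|v\|_{\mathbb A+\mathbb B}.$$

**Proof** The first claim is the inequality $\int(q-p)^2/(q+p)\le2H^2(p,q)$.

Put $\lambda=(1-g)\mathbb B-(1+g)\mathbb A$ and $\pi=\mathbb A+\mathbb B$. Let $\bar\pi=\mathcal E\pi$ and $\alpha=\log n/m$. The signed measure $\lambda$ has mean zero, and $|\lambda|\le2\pi$. Apply Bernstein's inequality to the $O(m^2)$ intervals with endpoints in a grid of $\bar\pi$-mesh $1/m$. Approximating other intervals by these gives, w.p.a.1 for all intervals $I$,
$$|\lambda(I)|+|\pi(I)-\bar\pi(I)|\le C\big(\sqrt{\alpha\bar\pi(I)}+\alpha\big).$$
Hence $\bar\pi(I)\le2\pi(I)+C\alpha$. Using $|\lambda(I)|\le2\pi(I)$ when $\pi(I)\le\alpha$, we obtain $|\lambda(I)|\le C\sqrt{\alpha\pi(I)}$ for every $I$.

Each of $\{v>t\}$ and $\{v<-t\}$ is a union of at most $L$ intervals. By the Cauchy–Schwarz inequality,
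$$|\lambda v|\le C\sqrt{L\alpha}\int_0^\infty\sqrt{\pi(|v|>t)}\,dt.$$
The integrand is at most $\min(\sqrt2,\|v\|_\pi/t)$, and it vanishes for $t>n^{\nu/2}\|v\|_\pi$. The integral is thus at most $C\|v\|_\pi\log n$. □

**Proof of Theorem 3** With probability arbitrarily near one, $\tilde\rho$ takes one of boundedly many values. We may therefore replace it by a deterministic sequence $\rho_n=\rho_0+O(n^{-1/2})$. Let $q_0,\dots,q_d$ be the simulated densities. In case (b), fix a group $j$.

Put $\hat s=D'W^{-1}\mathbf s$. Its components lie in $S$ and satisfy
$$\Lambda(\hat s_lv)=(\mathbb G_l-\mathbb G_0)v/h\qquad\text{for all }v\in S.\tag{8}$$
Formula (7) becomes $\check\rho=\rho_n+(\Lambda\hat s\hat s')^{-1}(\mathbb F^*-\mathbb G_0)\hat s$.

We shall choose a vector function $u$, independent of the simulations, such that $\|u-\dot\ell\|_{F_0}\to0$ and $B:=1+\sup|u|\preceq1$. It will be piecewise polynomial of degree at most $K$ on $O(\log n)$ intervals. Every function to which we apply Lemma 3 then has $O(K\log n)$ pieces.

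Put $\eta=(K/n)^{1/2}\log^2n$. For any two measures $\mathbb A,\mathbb B$ entering $\Lambda$, with densities $p,q$, the lemma gives
$$|(\mathbb B-\mathbb A)v|\le O_p(\eta+H(p,q))\,\|v\|_{\mathbb A+\mathbb B}\tag{9}$$
uniformly over such functions $v$. Here $H(p,q)=O(h)$ for every pair, and $H(f_0,q_0)=O(n^{-1/2})$.

*Step 1: $\hat s$ is nearly the best approximation to $u$.* Fix $l$. Write $a=\sqrt{q_0}$, $b=\sqrt{q_l}$, $\psi=\sqrt{f_0}$, and $g=(q_l-q_0)/(q_l+q_0)$. By (6), $(b-a)/h=\dot\ell_l\psi/2+r$ with $\|r\|_2\le r_n\to0$. In case (a), $r_n=O(h)$.

With $\xi=(a+b)/\sqrt{a^2+b^2}\le\sqrt2$,
$$\Big(\frac{2g}h-u_l\Big)\sqrt{a^2+b^2}=\xi\big[(\dot\ell_l-u_l)\psi+2r\big]+u_l\,\frac{a(\psi-a)+b(\psi-b)}{\sqrt{a^2+b^2}}.$$
Markov's inequality gives $\|2g/h-u_l\|_{\mathbb G_0+\mathbb G_l}=O_p(\|u-\dot\ell\|_{F_0}+r_n+Bh)$.

Apply Lemma 3 with $m=N$ to the right side of (8), replace $2g/h$ by $u_l$, and then apply (9) to $u_lv$. Uniformly in $v\in S$,
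$$|\Lambda((\hat s_l-u_l)v)|\le O_p(\varepsilon_n)\|v\|_\Lambda,\qquad\varepsilon_n=\|u-\dot\ell\|_{F_0}+r_n+B(h+\eta).$$
Taking $v=\hat s_l-s$ with $s\in S$ yields
$$\|\hat s_l-u_l\|_\Lambda\le2\inf_{s\in S}\|s-u_l\|_\Lambda+O_p(\varepsilon_n).\tag{10}$$

We next show in each case that
$$\|\hat s-u\|_\Lambda=o_p(1),\qquad(\mathbb F^*-\mathbb G_0)(\hat s-u)=o_p(n^{-1/2}),\qquad(\mathbb F^*-F_0)u=\mathbb F^*\dot\ell+o_p(n^{-1/2}).\tag{11}$$

*Step 2: case (a).* By the moment conditions, there is $R=n^{o(1)}$ such that $f_0,q_0,\dots,q_d$ each put mass at most $n^{-\nu-4}$ outside $[-R,R]$. All observations and simulations then lie in this interval w.p.a.1.

Jackson's theorem states that a function with Lipschitz constant $M$ on $[-R,R]$ is uniformly within $CMR/m$ of a polynomial of degree $m$. Let $u$ be such an approximation of degree $K$ to $\dot\ell$, set to zero outside $[-R,R]$. Then $\sup_{[-R,R]}|u-\dot\ell|\preceq1/K$ and $\|u-\dot\ell\|_{F_0}\preceq1/K$. Hoeffding's inequality for $(u-\dot\ell)1_{[-R,R]}$, with a union bound over $K$, gives the third claim in (11).

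Put $\omega_0=1-\epsilon\phi_{\hat\tau}/f_0\in[1/2,1]$. By Assumption 5 and Jackson's theorem, there is a polynomial $T$ of degree at most $K/2$ with $\sup_{[-R,R]}|T-\dot\ell_l/\omega_0|\preceq1/K$.

Let $P^\flat$ be the Taylor polynomial of $P$ at zero of degree $\lfloor K/2\rfloor$. Lemma 1(b) and Cauchy's estimates on the circle of radius $2R$ give
$$|P-P^\flat|\le C2^{-K/2}e^{CR\sqrt K}\le e^{-cK}\qquad\text{on }[-R,R].$$
Put $Q=P^\flat T$, which has degree at most $K$, and $v=wQ-u_l$. Then
$$v=w(P^\flat-P)T+(\omega-\omega_0)T+(\omega_0T-u_l),$$
so $|v|\preceq|\omega-\omega_0|+1/K$ uniformly on $[-R,R]$.

With $f=\hat f_K$,
$$|\omega-\omega_0|\le\min(1,|f/f_0-1|)\le3\,\big|\sqrt{f/f_0}-1\big|.$$
Hence $\int(\omega-\omega_0)^2q_i\le C(H^2(f,f_0)+h^2)$ for $i=0,\dots,d$. Proposition 1 and Markov's inequality give
$$\|v\|_{\mathbb G_i}\preceq\delta_n:=K^{-k/2}+K^{-1}+(K/n)^{1/2}+h.$$
Applying (9) to $v^2$ gives
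$$\mathbb F_nv^2\le\mathbb G_0v^2+O_p(\eta)\sup_{[-R,R]}|v|\ \|v\|_{\mathbb F_n+\mathbb G_0}.$$
Thus $\|v\|_\Lambda\preceq\delta_n$.

We also have $\mathbb G_0\omega\ge1/2-o_p(1)$, so (9) gives $\mathbb F_n\omega\ge1/4$ w.p.a.1. Moreover $|\mathbb F_n(wQ)|\le\|v\|_{\mathbb F_n}+|\mathbb F_nu_l|\preceq\delta_n$. The score in (1) is therefore within $\preceq\delta_n$ of $u_l$, and (10) gives $\|\hat s-u\|_\Lambda\preceq\delta_n$.

One more use of (9) gives $\sqrt n\,|(\mathbb F_n-\mathbb G_0)(\hat s-u)|\preceq\sqrt K\delta_n$. Since $k>1$ and $n^\gamma\le K\le n^{1/2-\gamma}$, we have $\sqrt K\delta_n\le n^{-c}$. This proves (11).

*Step 3: case (b).* Let $u$ first be a fixed step function with $F_0u=0$. By Proposition 1, every subsequence has a further subsequence along which the hypotheses of Theorem 1 hold almost surely. Apply that theorem with the average of $q_0,\dots,q_d$ as weight. Markov's inequality, conditional on the training sample, gives $\inf_{s\in S}\|s-u_l\|_\Lambda=o_p(1)$.

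Such step functions are dense among the mean-zero functions in $L_2(f_0)$. By a diagonal argument, we can let a deterministic $u=u_n$ tend to $\dot\ell$ so slowly that the infimum remains $o_p(1)$, while $B$ and the number of steps stay below $\log n$. Then (10) gives the first claim in (11), and Chebyshev's inequality gives the third.

For the second, put $v=\hat s_l-u_l$, which does not depend on the hold-out group. Let that group have size $m$. By contiguity we may suppose that it is drawn from $q_0$. We may then regard it as the first $m$ points of a new independent sample of size $N$ from $q_0$, with empirical measure $\mathbb G'$.

Let $\bar v$ be $v$ clipped at $\pm\sqrt n$. Apply Lemma 3 to $\mathbb G_0$ and $\mathbb G'$, for which $g=0$. Since $(K/N)^{1/2}\log^2n=o(n^{-1/2})$,
$$|(\mathbb G'-\mathbb G_0)\bar v^2|+\sqrt n\,|(\mathbb G'-\mathbb G_0)\bar v|\le o(1)\,\|\bar v\|_{\mathbb G'+\mathbb G_0}.$$
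As $\mathbb G_0v^2=o_p(1)$, we obtain $\mathbb G'\bar v^2=o_p(1)$ and $(\mathbb G'-\mathbb G_0)\bar v=o_p(n^{-1/2})$.

Given $v$ and $\mathbb G'$, the hold-out group is a simple random subsample. The conditional mean square of $(\mathbb F^*-\mathbb G')\bar v$ is therefore at most $\mathbb G'\bar v^2/m$. The conditional probability that $v\ne\bar v$ somewhere in the group is at most $m\mathbb G'\bar v^2/n=o_p(1)$. Finally, $\mathbb G_0|v-\bar v|\le\mathbb G_0v^2/\sqrt n$. These bounds prove (11).

*Step 4: the expansion.* In both cases,
$$\mathbb G_iuu'=F_0uu'+O_p(B^2h)=\mathcal I+o_p(1).$$
In case (a), the law of large numbers also gives $\mathbb F_nuu'=\mathcal I+o_p(1)$. By (11), $\Lambda\hat s\hat s'=\mathcal I+o_p(1)$.

Next, (6) gives
$$(\mathbb G_0-F_0)u=2\int u\psi(a-\psi)+\int u(a-\psi)^2+O_p(B/\sqrt N)=\mathcal I(\rho_n-\rho_0)+o_p(n^{-1/2}).$$
Combining this with (11) yields $\check\rho-\rho_0=\mathcal I^{-1}\mathbb F^*\dot\ell+o_p(n^{-1/2})$. This is the assertion in case (a). In case (b), average over the groups. □

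## 7 Conclusion

For univariate iid data, an accurate SNP fit of growing degree is enough for the scores to span, subject only to (3). This supports the use of ISE as a guide to the information in the moment conditions. It does not follow that standard EMM can use that information. In the scale models of Section 5, polynomial growth of the truncation point makes the estimator inconsistent, and cross-validation produces such growth in the Laplace model. Under the conditions of Theorem 3, weights that include the simulations give an efficient one-step estimator.

The results are asymptotic and keep $\epsilon$ fixed. Theorem 2 covers polynomial simulation sizes, not exact integration. Proposition 2 concerns the minimizer of CVH, not the visual rule of Coppejans and Gallant that stops at the last abrupt drop of the curve. Theorem 3 concerns one Gauss–Newton step, not a global minimizer. Finally, the proof of Theorem 1 factors a polynomial in one variable, so the multivariate and time series cases remain open.
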